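\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\lind}{\mathcal{L}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\up}{\overline{\lambda}}

\newtheorem*{problem}{Optimal rate problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Optimal convergence rates of feedback switching\\ for quantum systems with cascade dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast measurement-based switching can drive a finite-dimensional quantum system to an invariant subspace when the unmonitored dissipation acts as a cascade towards it. If the levels of the cascade are one-dimensional, or can be freely rotated by the controller, the best worst-case decay rate of the mean infidelity is an explicit minimax of a dissipation term plus an information term. A companion formula gives the best almost sure rate for exponentially stabilizable targets that emit no signal. Both rates are approached with positive dwell times and without knowledge of the initial state. For other cascades we obtain two-sided bounds and an exact multi-step formula for the mean rate. For graph states pumped one qubit at a time, no feedback based on measuring the energy beats the worst-case mean rate of cyclic switching. Switching the signs of the measured terms multiplies that rate by the number of qubits, once the measurement strength exceeds a fixed constant.
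\end{abstract}

\section{INTRODUCTION}

Engineered dissipation can prepare a quantum state from any initial condition, and its usefulness depends on how quickly it does so. When only one of several generators can be active at a time, the speed depends on how they are scheduled. Scaramuzza and Ticozzi \cite{ST} designed schedules that are computed off-line. Grigoletto and Ticozzi \cite{GT} closed the loop: they monitor the system by homodyne detection and select the generator that decreases a linear Lyapunov function fastest. They proved convergence, observed a speed-up numerically, and left the optimal convergence rate open.

Exponential convergence was later proved in \cite{LGT}, but the rate guaranteed there is the same whether or not the controller reads the record. Indeed, the drift of a linear Lyapunov function does not depend on the information that is acquired. For a fixed generator, monitoring can improve the almost sure exponent but leaves the mean one unchanged \cite{BPT}. To our knowledge, the optimal rate under feedback, and hence the value of the measurement, has remained unknown; see \cite{review} for a recent survey.

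In this paper we solve the problem when the target is invariant and the unmonitored noise forms a cascade (Assumption \ref{as:cascade}). If the levels of the cascade are one-dimensional, as in the application studied in \cite{GT}, or if the controller can rotate them freely (Assumption \ref{as:sym}), the best worst-case rate in mean over all switching laws is
\begin{equation}\label{eq:main}
\min_{\omega}\max_{j}\Big\{\tr(\Gamma_j\omega)+\frac12\sum_{i,k}\min(p_i,p_k)\,|(X_j)_{ik}|^2-\frac12\tr(X_j\omega)^2\Big\}.
\end{equation}
Here $\omega$ ranges over the states on the complement of the target that have no coherence between levels. Its eigenvalues are the $p_i$, and matrix elements are taken in its eigenbasis. The operator $\Gamma_j$ describes the decay out of the levels in mode $j$, and $X_j$ is the measured quadrature. For Hermitian probes, the first term alone gives the best open-loop rate, so the other two account exactly for the benefit of feedback. The rate \eqref{eq:main} is approached by a descent law in the spirit of \cite{GT}, with the linear Lyapunov function replaced by a Schatten quasi-norm of small order.

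The closest optimality results we know of concern purification by unitary feedback, without dissipative control. The qubit case is solved in \cite{Jacobs}, and bounds for a class of protocols in higher dimension are given in \cite{Combes}. Our proofs borrow from several sources. Determinants of compressions are used to bound purification rates in \cite{Bompais}, and exterior powers to study the lower spectral radius in \cite{BM}. The weighted product of minors in \eqref{eq:Delta} appears in Keyl's large deviation theorem \cite{Keyl}. The control law is a matrix version of the exponential-potential strategy for Blackwell approachability \cite{Blackwell,CBL}.

Section \ref{sec:problem} sets up the model. Section \ref{sec:control} proves a speed limit for all laws and constructs laws that approach it. It then treats prescribed dwell times, bounded Hamiltonians and initialization errors. Section \ref{sec:graph} applies the results to graph states.

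\section{PROBLEM DEFINITION}\label{sec:problem}

Let $\Hs=\Hs_S\oplus\Hs_R$ be a finite-dimensional Hilbert space, where $\Hs_S\neq0$ is the target and $d=\dim\Hs_R\geq1$. We write $P_S,P_R$ for the two projectors, $Z_R=P_RZP_R$, and $\|\cdot\|$ for the operator norm. The modes $j$ range over a compact metric space $J$, for instance a finite set. Each mode has a Hamiltonian $H_j$, finitely many unmonitored noise operators $L_{j,k}$ and finitely many monitored ones $C_{j,b}$, all continuous in $j$. Its generator is
\[
\lind_j(\rho)=G_j\rho+\rho G_j^\dag+\sum_ZZ\rho Z^\dag,\qquad G_j=-iH_j-\frac12\sum_ZZ^\dag Z,
\]
where $Z$ runs over the $L_{j,k}$ and $C_{j,b}$. The conditional state obeys the stochastic master equation
\[
d\rho_t=\lind_j(\rho_t)dt+\sum_b\big(C_{j,b}\rho_t+\rho_tC_{j,b}^\dag-y^b_t\rho_t\big)dW^b_t,
\]
with signals $y_t^b=\tr((C_{j,b}+C_{j,b}^\dag)\rho_t)$ and records $dY^b_t=y^b_tdt+dW^b_t$. A detector of efficiency $\eta$ is modeled by a monitored operator $\sqrt\eta\,C$ and an unmonitored operator $\sqrt{1-\eta}\,C$.

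A \emph{law} is a progressively measurable $J$-valued functional $j(t)$ of the record. It is \emph{non-chattering} if it is constant on the intervals $[t_k,t_{k+1})$ of a deterministic grid with $\inf_k(t_{k+1}-t_k)>0$.

We use the linear form of the dynamics \cite{BH,BG}. Let $\Q$ be the measure under which $Y$ is a standard Wiener process; $\E$ always denotes expectation under $\Q$. The equation
\begin{equation}\label{eq:linear}
d\sigma_t=\lind_{j(t)}(\sigma_t)dt+\sum_b\big(C_{j(t),b}\sigma_t+\sigma_tC_{j(t),b}^\dag\big)dY^b_t,\qquad\sigma_0=\rho_0,
\end{equation}
has a linear and positive solution map. The process $\tr\sigma_t$ is a strictly positive $\Q$-martingale. It is the density, up to time $t$, of the physical distribution $\Prob_{\rho_0}$ of the record, and $\rho_t=\sigma_t/\tr\sigma_t$.

The error is the infidelity $e_t=\tr(P_R\rho_t)$, which is comparable to every linear Lyapunov function for the target. Its physical mean is $\bar e_t(\rho_0)=\E\tr(P_R\sigma_t)$. The \emph{mean rate} and the \emph{almost sure rate} of a law are
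\[
\inf_{\rho_0}\liminf_{t\to\infty}\frac{-\log\bar e_t(\rho_0)}{t},\qquad
\inf_{\rho_0}\operatorname*{ess\,inf}_{\Prob_{\rho_0}}\liminf_{t\to\infty}\frac{-\log e_t}{t}.
\]
Since $\rho_0\leq I$, the mean rate is also the decay rate of $\max_{\rho_0}\bar e_t(\rho_0)$.

\begin{problem}
Compute the suprema $\lambda_1^*$ of the mean rate and $\lambda_0^*$ of the almost sure rate over non-chattering laws, and find laws that approach them.
\end{problem}

\section{CONTROL STRATEGIES}\label{sec:control}

\subsection{Control assumptions}

\begin{assumption}[Cascade]\label{as:cascade}
There is an orthogonal decomposition into levels $\Hs_R=\Hs_1\oplus\dots\oplus\Hs_q$, with projectors $P_a$, such that for every $j$:
(i) $\Hs_S\oplus\Hs_1\oplus\dots\oplus\Hs_a$ is invariant for $\lind_j$, for $0\leq a\leq q$;
(ii) $P_aL_{j,k}P_a$ is a multiple of $P_a$, for all $k$ and $1\leq a\leq q$.
\end{assumption}

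By the invariance criterion of \cite{TV}, (i) says that $G_j$, $L_{j,k}$ and $C_{j,b}$ are block upper triangular. It implies $\lind_j^\dag(P_R)\leq0$, so $\bar e_t$ is nonincreasing under every law. The case $q=1$ includes all models with invariant target whose unmonitored operators map $\Hs_R$ into $\Hs_S$.

Let $\Omega$ be the set of block-diagonal states on $\Hs_R$, and $\mathcal U$ the group of block-diagonal unitaries on $\Hs_R$. Put $\widehat Z=\sum_{a=1}^qP_aZP_a$ and define on $\Hs_R$
\[
B_j=\widehat G_j+\frac12\sum_k\widehat L_{j,k}^\dag\widehat L_{j,k},\qquad
X_{j,b}=\widehat C_{j,b}+\widehat C_{j,b}^\dag,\qquad
\Gamma_j=\sum_Z\sum_aP_aZ^\dag(I-P_a)ZP_a\geq0.
\]
Then $B_j+B_j^\dag+\sum_b\widehat C_{j,b}^\dag\widehat C_{j,b}=-\Gamma_j$. The next two assumptions are used only where they are stated.

\begin{assumption}[Symmetry]\label{as:sym}
For all $j\in J$ and $U\in\mathcal U$ there is $j'\in J$ with $B_{j'}=U^\dag B_jU$ and $\widehat C_{j',b}=U^\dag\widehat C_{j,b}U$ for every $b$.
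\end{assumption}

This holds for \emph{every} family of modes if the levels are one-dimensional. For larger levels it describes instantaneous unitary pulses, in the frame that moves with them. Corollary \ref{cor:ham} deals with pulses of finite amplitude.

\begin{assumption}[Silent target]\label{as:silent}
$P_S(C_{j,b}+C_{j,b}^\dag)P_S=0$ for all $j$ and $b$.
\end{assumption}

This holds when the measured operator vanishes on the target, as in \cite{GT}.

The evolution within the levels is described by the block-diagonal propagator
\[
dM_t=B_{j(t)}M_tdt+\sum_b\widehat C_{j(t),b}M_tdY^b_t,\qquad M_0=I.
\]
It is invertible. On bounded time intervals, $M_t$ and $M_t^{-1}$ have moments of all orders, uniformly over laws. By It\^o's formula, $A_t=M_t^\dag M_t$ satisfies
\begin{equation}\label{eq:A}
dA_t=M_t^\dag\Big(\sum_bX_{j(t),b}\,dY^b_t-\Gamma_{j(t)}\,dt\Big)M_t.
\end{equation}
We first reduce the problem to the control of $A_t$.

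\begin{proposition}\label{prop:red}
Let Assumption \ref{as:cascade} hold.

(a) For every law and $\omega\in\Omega$, $\bar e_t(\omega)\geq\E\tr(\omega A_t)$. If $q=1$, then $\bar e_t(\rho_0)=\E\tr(\rho_{0,R}A_t)$ for all $\rho_0$.

(b) Let $u$ be a non-chattering law on $[0,T]$. Repeat it periodically, each copy reading only the record increments of its own period. The resulting law has mean rate at least $-T^{-1}\log\E\|A_T\|$.

(c) If Assumption \ref{as:silent} holds and $\lambda_1^*>0$, then $\lambda_0^*\geq-T^{-1}\E\log\|A_T\|$ for every such $u$.
\end{proposition}

\begin{proof}
(a) The solution of \eqref{eq:linear} started at $P_a\omega P_a$ has no support on the levels above $a$. Its block on $\Hs_a$ therefore solves a closed equation. By Assumption \ref{as:cascade}(ii), the solution of that equation is $M_tP_a\omega P_aM_t^\dag$. Sum over $a$ and use positivity. The block $\sigma_{t,R}$ solves a closed equation for any $\rho_0$, which gives the claim for $q=1$.

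(b) Let $D=\sum_a\delta^{-a}P_a$ with $0<\delta<1$. The process $D\sigma_{t,R}D$ solves a linear equation with coefficients $DZ_RD^{-1}$, where $Z$ is $G_j$, $L_{j,k}$ or $C_{j,b}$. By triangularity these tend to $\widehat Z$ as $\delta\to0$, uniformly in $j$. Let $\Phi^\delta$ be the solution map over $[0,T]$ under $u$, and let $n_\delta=\max_\rho\tr\Phi^\delta(\rho)$, over states on $\Hs_R$. As $u$ is a fixed functional of $Y$, Gronwall's lemma gives $\Phi^\delta\to\Phi^0$ in $L^2(\Q)$. In the limiting equation the diagonal blocks decouple, so $\tr\Phi^0(\rho)=\tr(\rho A_T)$. Hence $n_\delta\to\|A_T\|$ in $L^2(\Q)$.

Under $\Q$ the solution maps of successive periods are independent and identically distributed. Thus $\bar e_{NT}(\rho_0)\leq\|D\|^2(\E n_\delta)^N$. Use the monotonicity of $\bar e_t$ and let $\delta\to0$.

(c) Since $\lambda_1^*>0$, some non-chattering law $v$ of finite length $T'$ at least halves the mean error from every state. Repeat periodically the law made of $N$ copies of $u$ followed by $v$. Then $\bar e_t$ decays exponentially.

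Assumption \ref{as:silent} gives $|y^b_t|\leq c\sqrt{e_t}$. By Girsanov's theorem, the relative entropy of $\Prob_{\rho_0}$ with respect to $\Q$ up to time $t$ is the physical mean of $\frac12\sum_b\int_0^t|y^b_r|^2dr$, so it is bounded in $t$. The martingale $\tr\sigma_t$ is therefore uniformly integrable. It follows that $\Prob_{\rho_0}\ll\Q$ on the whole time axis, and that $\tr\sigma_t$ has a positive limit $\Prob_{\rho_0}$-almost surely.

It remains to bound $\tr\sigma_{t,R}$ under $\Q$. The strong law of large numbers gives
\[
\limsup_{t\to\infty}\frac{\log\tr\sigma_{t,R}}t\leq\frac{N\,\E\log n_\delta+c_\delta}{NT+T'},
\]
where $c_\delta$ accounts for $v$ and does not depend on $N$. Incomplete periods contribute $o(t)$, because the suprema of the norms of the solution maps within the periods are identically distributed and integrable. Let $N\to\infty$ and then $\delta\to0$, using $\log n_\delta\leq\log\|A_T\|+\|A_T^{-1}\|\,\big|n_\delta-\|A_T\|\big|$.
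\end{proof}

\subsection{A speed limit for all strategies}

For $\omega\in\Omega$, choose an orthonormal eigenbasis $\psi_1,\dots,\psi_d$ with each vector in one level, and with eigenvalues $p_1\geq\dots\geq p_d$. Let $\Pi_k$ project on the first $k$ vectors, and let $w_k=p_k-p_{k+1}$, with $p_{d+1}=0$. Then $\omega=\sum_kw_k\Pi_k$ and $\sum_kkw_k=1$. For Hermitian $X$ and $s\in\{0,1\}$ define
\begin{align*}
\mathcal I_s(\omega,X)&=\frac12\sum_{i,k}\min(p_i,p_k)|X_{ik}|^2-\frac s2\tr(\omega X)^2
=\frac12\sum_kw_k\tr(\Pi_kX\Pi_kX)-\frac s2\tr(\omega X)^2,\\
h_s(\omega,j)&=\tr(\Gamma_j\omega)+\sum_b\mathcal I_s(\omega,X_{j,b}).
\end{align*}
The quadratic form $\mathcal I_s(\omega,\cdot)$ satisfies $0\leq\mathcal I_s(\omega,X)\leq\|X\|^2/2$. For $A>0$ let
\begin{equation}\label{eq:Delta}
\Delta_\omega(A)=\prod_k(\det A_{[k]})^{w_k},
\end{equation}
where $A_{[k]}$ is the compression of $A$ to the range of $\Pi_k$.

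Whenever $w_k>0$, $\Pi_k$ is a spectral projector of $\omega$, so these quantities do not depend on the chosen basis. They are continuous in the basis and the eigenvalues, hence in $\omega$ by compactness. The pivots $\pi_k=\det A_{[k]}/\det A_{[k-1]}$ satisfy $\pi_k\leq A_{kk}$, and so
\begin{equation}\label{eq:amgm}
\Delta_\omega(A)=\prod_k\pi_k^{p_k}\leq\tr(\omega A).
\end{equation}
Finally, set
\[
\lo_s=\min_{\omega\in\Omega}\max_{j\in J}h_s(\omega,j),\qquad
\up_s=\min_{\omega\in\Omega}\max_{j\in J,\,U\in\mathcal U}h_s(U\omega U^\dag,j).
\]
Under Assumption \ref{as:sym}, $\lo_s=\up_s$.

\begin{theorem}\label{thm:limit}
Let Assumption \ref{as:cascade} hold. For every law, chattering or not, every $\omega\in\Omega$ and every $t\geq0$,
\[
\bar e_t(\omega)\geq\E\Delta_\omega(A_t)\geq\exp\Big(-t\max_{j,U}h_1(U\omega U^\dag,j)\Big).
\]
In particular, no mean rate exceeds $\up_1$. If Assumption \ref{as:silent} also holds, no almost sure rate exceeds $\up_0$.
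\end{theorem}

\begin{proof}
Let $\Pi_k(t)$ project on the range of $M_t\Pi_k$, and let $\omega_t=\sum_kw_k\Pi_k(t)$. The Gram--Schmidt procedure applied to $M_t\psi_1,\dots,M_t\psi_d$ keeps each vector in its level. Hence $\omega_t=U_t\omega U_t^\dag$ with $U_t\in\mathcal U$.

If $E_k$ is the isometry with columns $\psi_1,\dots,\psi_k$, then $\Pi_k(t)=M_tE_k(A_t)_{[k]}^{-1}E_k^\dag M_t^\dag$. Omitting the mode index, \eqref{eq:A} and It\^o's formula give
\[
d\log\det(A_t)_{[k]}=\sum_b\tr(\Pi_k(t)X_b)\,dY^b_t-\Big(\tr(\Pi_k(t)\Gamma)+\frac12\sum_b\tr\big(\Pi_k(t)X_b\Pi_k(t)X_b\big)\Big)dt.
\]
Multiply by $w_k$ and sum. With $\zeta_t=\sum_b\int_0^t\tr(\omega_rX_{j(r),b})\,dY^b_r$, we obtain
\begin{equation}\label{eq:identity}
\Delta_\omega(A_t)=\exp\Big(\zeta_t-\int_0^th_0(\omega_r,j(r))\,dr\Big)
=e^{\zeta_t-\langle\zeta\rangle_t/2}\exp\Big(-\int_0^th_1(\omega_r,j(r))\,dr\Big).
\end{equation}
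The integrand of $\zeta$ is bounded, so $e^{\zeta_t-\langle\zeta\rangle_t/2}$ has mean one. Proposition \ref{prop:red}(a) and \eqref{eq:amgm} now give the first claim.

For the second, let $\omega$ attain $\up_0$ and start from $\rho_0=(\rho_S+\omega)/2$, where $\rho_S$ is supported on the target. By Assumption \ref{as:silent}, the solution of \eqref{eq:linear} started at $\rho_S$ has trace one. Thus $\tr\sigma_t\geq1/2$, and $\Prob_{\rho_0}\geq\Q/2$. Under $\Q$, almost surely, $\sup_t\tr\sigma_t<\infty$ and $\zeta_t=o(t)$. The proof of Proposition \ref{prop:red}(a) is pathwise, so $e_t\geq\Delta_\omega(A_t)/(2\tr\sigma_t)$. By \eqref{eq:identity}, $e_t\geq e^{-\up_0t-o(t)}$ with physical probability at least $1/2$.
\end{proof}

\emph{Remark:} The theorem bounds the mean rate of every model with invariant target, even without a cascade. Take $q=1$ and declare all noise operators monitored. A law for the original model is then a law that ignores the extra records, and its mean error is unchanged. We do not claim that this bound is sharp.

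\subsection{Open-loop strategies}

The cyclic and state-based laws of \cite{ST} do not read the record. Their best performance is the benchmark for feedback.

\begin{proposition}\label{prop:ol}
Let Assumptions \ref{as:cascade} and \ref{as:sym} hold, with all $\widehat C_{j,b}$ Hermitian. The supremum of the mean rates of deterministic laws is
\[
\lambda_{\rm ol}=\min_{\omega\in\Omega}\max_j\tr(\Gamma_j\omega),
\]
and it is approached by cyclic laws. Every deterministic law has $\max_{\rho_0}\bar e_t(\rho_0)\geq e^{-\lambda_{\rm ol}t}$.
\end{proposition}

\begin{proof}
Replace each $C_{j,b}$ by $iC_{j,b}$. This preserves $\lind_j$, $\Gamma_j$ and the mean error of deterministic laws, and makes $X_{j,b}=0$. Theorem \ref{thm:limit} gives the last claim. Conversely, the minimax theorem provides a finite convex combination with $\sum_j\alpha_j\Gamma_j\geq\lambda_{\rm ol}I$. Apply each mode $j$ for a time $\alpha_jT$. By \eqref{eq:A}, $\E\|A_T\|\leq1-\lambda_{\rm ol}T+O(T^{3/2})$. Use Proposition \ref{prop:red}(b) and let $T\to0$.
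\end{proof}

\subsection{Measurement-based switching at the optimal rate}

For $0<\theta<1$ and a nonzero block-diagonal $S\geq0$, put
\[
V_\theta(S)=(\tr S^\theta)^{1/\theta},\qquad\omega_\theta(S)=S^\theta/\tr S^\theta.
\]
At $\theta=1$, $V_\theta$ would be linear. For small $\theta$, the state $\omega_\theta$ gives substantial weight to components that are currently unlikely but may dominate the error later.

\begin{definition}[Quasi-norm descent law]\label{def:law}
Fix $s\in\{0,1\}$, $\theta\in(0,1)$ and a dwell time $\tau>0$. Compute $S_t=M_tM_t^\dag$ from the record. On $[k\tau,(k+1)\tau)$ use a measurably selected mode
\[
j\in\arg\max_{j'\in J}h_s\big(\omega_\theta(S_{k\tau}),j'\big).
\]
\end{definition}

The law needs no estimate of the initial state. Its analysis rests on an expansion that is uniform in $S$, however ill-conditioned $S$ is.

\begin{lemma}\label{lem:hess}
Let $M$ be invertible and block-diagonal. Put $Z=M^\dag M-I$, $\omega=\omega_\theta(S)$ and $F=V_\theta(MSM^\dag)/V_\theta(S)$. There is a constant $c_\theta$, depending only on $\theta$, such that
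\begin{align*}
F-1&\leq\tr(\omega Z)-(1-\theta)\,\mathcal I_1(\omega,Z)+c_\theta\|Z\|^3,\\
\log F&\leq\tr(\omega Z)-(1-\theta)\,\mathcal I_0(\omega,Z)+c_\theta\|Z\|^3.
\end{align*}
\end{lemma}

\begin{proof}
By continuity we may take $S>0$, with eigenvalues $\mu_1\geq\dots\geq\mu_d$. For Hermitian $K$ with $\|K\|=1$ let
\[
g(z)=\tr\big(S^{1/2}(I+zK)S^{1/2}\big)^\theta/\tr S^\theta.
\]
If $Z=\|Z\|K$, then $F=g(\|Z\|)^{1/\theta}$. We have $g(0)=1$ and $g'(0)=\theta\tr(\omega K)$. The divided-difference formula for derivatives of matrix functions \cite[Thm.~V.3.3]{Bhatia} gives
\[
g''(0)=\frac\theta{\tr S^\theta}\sum_{i,k}\mu_i\mu_k\frac{\mu_i^{\theta-1}-\mu_k^{\theta-1}}{\mu_i-\mu_k}|K_{ik}|^2,
\]
with the limiting value when $\mu_i=\mu_k$. If $\mu_i=r\mu_k$ with $r\geq1$, the coefficient in the sum is $\mu_k^\theta(r^\theta-r)/(r-1)$. This is at most $-(1-\theta)\mu_k^\theta$, since $r^\theta\leq1+\theta(r-1)$. Hence $g''(0)\leq-2\theta(1-\theta)\mathcal I_0(\omega,K)$. For $f=g^{1/\theta}$ it follows that
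\[
f'(0)=\tr(\omega K),\qquad f''(0)\leq-2(1-\theta)\mathcal I_1(\omega,K),\qquad(\log f)''(0)\leq-2(1-\theta)\mathcal I_0(\omega,K).
\]

We now bound the remainder. For complex $|z|<1$, the matrix $S^{1/2}(I+zK)S^{1/2}$ has positive definite Hermitian part. Its spectrum lies in the open right half-plane, so $g$ is holomorphic in the unit disc. The matrix is similar to $(I+zK)S$, whose $i$-th singular value is at most $2\mu_i$. By Weyl's majorant theorem \cite[Thm.~II.3.6]{Bhatia}, the sum of the $\theta$-th powers of the moduli of the eigenvalues is at most the same sum for the singular values. Thus $|g|\leq2$ in the disc. Also $g\geq1/2$ on $[0,1/2]$.

Cauchy's estimates therefore bound $f'''$ and $(\log f)'''$ on $[0,1/2]$ in terms of $\theta$ alone, and Taylor's formula proves the lemma for $\|Z\|\leq1/2$. For $\|Z\|>1/2$, use $\log F\leq F-1\leq\|Z\|$ and enlarge $c_\theta$.
\end{proof}

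We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:cascade} hold.

(i) $\lo_1\leq\lambda_1^*\leq\up_1$.

(ii) If Assumption \ref{as:silent} holds and $\lambda_1^*>0$, then $\lo_0\leq\lambda_0^*\leq\up_0$.

(iii) If $q=1$, the infimum $e^*(t)$ of $\max_{\rho_0}\bar e_t(\rho_0)$ over non-chattering laws satisfies, for every $t>0$,
\[
e^{-\up_1t}\leq e^*(t)\leq\exp\Big(-\lo_1t+2\sqrt{\lo_1t\log d}\Big).
\]
If Assumption \ref{as:sym} also holds, then for $s=1$, and for $s=0$ under the hypotheses of (ii),
\[
\lambda_s^*=\min_{\omega\in\Omega}\max_{j\in J}h_s(\omega,j).
\]
\end{theorem}

\begin{proof}
The bounds involving $\up_s$ are Theorem \ref{thm:limit}. For the others, use the law of Definition \ref{def:law}. Condition on the record up to time $k\tau$, and let $j$ be the selected mode. Then $S_{(k+1)\tau}=MS_{k\tau}M^\dag$, where $M$ is the propagator of mode $j$, driven by a fresh Wiener process $Y'$ on $[0,\tau]$. By \eqref{eq:A}, $Z=M^\dag M-I$ satisfies, uniformly in $j$ and $\tau\leq1$,
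\[
\E Z=-\tau\Gamma_j+O(\tau^2),\qquad
\E\Big\|Z-\sum_bX_{j,b}Y'^{\,b}_\tau\Big\|^2=O(\tau^2),\qquad
\E\|Z\|^3=O(\tau^{3/2}).
\]
Since $\mathcal I_s(\omega,\cdot)$ is a uniformly bounded quadratic form,
\[
\E\,\mathcal I_s(\omega,Z)=\tau\sum_b\mathcal I_s(\omega,X_{j,b})+O(\tau^{3/2}).
\]
The selected mode has $h_s\geq\lo_s$, and $\Gamma_j\geq0$. By Lemma \ref{lem:hess}, the conditional mean of $F-1$ (for $s=1$) or of $\log F$ (for $s=0$) is at most $-\tau a_s$, where
\[
a_s=(1-\theta)\lo_s-c\sqrt\tau
\]
and $c$ depends only on $\theta$ and the model. Now $\|A_t\|=\|S_t\|\leq V_\theta(S_t)$ and $V_\theta(I)=d^{1/\theta}$. For $T\in\tau\mathbb N$, the laws with $s=1$ and $s=0$ therefore give, respectively,
\begin{equation}\label{eq:decay}
\E\|A_T\|\leq d^{1/\theta}e^{-a_1T},\qquad\E\log\|A_T\|\leq\theta^{-1}\log d-a_0T.
\end{equation}
Apply Proposition \ref{prop:red}(b) and (c). Letting $T\to\infty$, then $\tau\to0$, then $\theta\to0$ proves (i) and (ii).

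For (iii), Proposition \ref{prop:red}(a) gives $\bar e_t\leq\E\|A_t\|$. Take $\tau=t/k$ with $k\to\infty$ in \eqref{eq:decay}. Then $\log e^*(t)\leq\theta^{-1}\log d-(1-\theta)\lo_1t$ for all $\theta\in(0,1)$. If $\log d<\lo_1t$, optimize over $\theta$. Otherwise the claimed bound is at least one.
\end{proof}

\emph{Remark:} For $q=1$ the law of Definition \ref{def:law} has mean rate at least $a_1$ as it stands. For $q>1$ the proof resets $M_t$ to the identity every $T$ time units. For the almost sure rate it also inserts the occasional stabilizing intervals of Proposition \ref{prop:red}(c).

\subsection{Prescribed dwell times and bounded Hamiltonians}

Theorem \ref{thm:main} optimizes over the dwell time, and it is exact under Assumption \ref{as:sym}. A second estimate on $V_\theta$, valid for steps of any size, gives exact formulas when the dwell time is fixed or the symmetry is absent.

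\begin{lemma}\label{lem:minor}
In the notation of Lemma \ref{lem:hess}, let $A=M^\dag M$ and $\ell=\|\log A\|$. There is a constant $c_d$, depending only on $d$, such that
\[
F\leq\min\big\{e^\ell,\ \Delta_\omega(A)\,e^{c_d\theta(1+\ell)^2}\big\}.
\]
\end{lemma}

\begin{proof}
Take $S>0$, and write the ordered eigenvalues of $S^{1/2}AS^{1/2}$ as $\mu_ie^{\delta_i}$. Since $e^{-\ell}I\leq A\leq e^\ell I$, we have $|\delta_i|\leq\ell$ and $F\leq e^\ell$. Hoeffding's lemma gives
\[
\log F=\frac1\theta\log\sum_ip_ie^{\theta\delta_i}\leq\sum_kw_k(\delta_1+\dots+\delta_k)+\frac{\theta\ell^2}2.
\]
For $k=d$ the bracket equals $\log\det A$. For $k<d$, the product of the $k$ largest eigenvalues is at most the sum of the principal minors of order $k$. In the eigenbasis of $S$ this sum is $\sum_{|\Lambda|=k}\det A_\Lambda\prod_{i\in\Lambda}\mu_i$.

Put $g_k=\log(\mu_k/\mu_{k+1})$ and $\beta=d(1+2\ell)$. Each term with $\Lambda\neq\{1,\dots,k\}$ is at most $e^{2k\ell-g_k}$ times the term with $\Lambda=\{1,\dots,k\}$. Therefore
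\[
\delta_1+\dots+\delta_k\leq\log\det A_{[k]}+\log(1+e^{\beta-g_k}).
\]
Finally, $w_k=p_k(1-e^{-\theta g_k})\leq\theta g_k$, and $g\log(1+e^{\beta-g})\leq(1+\beta)^2$ for all $g\geq0$. Summing over $k$ proves the lemma.
\end{proof}

For a nonempty set $\mathcal A$ of non-chattering laws on $[0,T]$, write $A^u_T$ for $A_T$ under $u$, and define
\[
\Lambda(\mathcal A)=-\frac1T\log\,\sup_{\omega\in\Omega}\,\inf_{u\in\mathcal A}\E\Delta_\omega(A_T^u).
\]

\begin{theorem}\label{thm:general}
Let Assumption \ref{as:cascade} hold.

(i) $\lambda_1^*\geq\Lambda(\mathcal A)$ for every $\mathcal A$.

(ii) If $\mathcal A_T$ is the set of all non-chattering laws on $[0,T]$, then $\lambda_1^*=\lim_{T\to\infty}\Lambda(\mathcal A_T)$.

(iii) Let Assumption \ref{as:sym} also hold, and fix $\tau>0$. The supremum of the mean rates of the laws that switch only at multiples of $\tau$ is $\Lambda(\mathcal C_\tau)$, where $\mathcal C_\tau$ is the set of constant laws on $[0,\tau]$.
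\end{theorem}

\begin{proof}
(i) Put $r=e^{-T\Lambda(\mathcal A)}$ and fix $\epsilon>0$. Each map $\omega\mapsto\E\Delta_\omega(A_T^u)$ is continuous. By compactness, a finite subset of $\mathcal A$ has $\min_u\E\Delta_\omega(A^u_T)<r+\epsilon$ for every $\omega$. On $[kT,(k+1)T)$, use the member of this subset that is best for $\omega_\theta(S_{kT})$.

Since $\Delta_\omega(A)\leq e^\ell$, Lemma \ref{lem:minor} gives
\[
F-\Delta_\omega(A)\leq e^\ell\min\big\{1,e^{c_d\theta(1+\ell)^2}-1\big\}.
\]
The right side does not depend on $S$, and its mean tends to zero with $\theta$ by dominated convergence. For small $\theta$ we thus obtain $\E\|A_{NT}\|\leq d^{1/\theta}(r+2\epsilon)^N$. Apply Proposition \ref{prop:red}(b) with period $NT$, and let $N\to\infty$ and $\epsilon\to0$.

(ii) Every law satisfies $\sup_\omega\E\Delta_\omega(A_T)\leq\max_{\rho_0}\bar e_T(\rho_0)$ by Theorem \ref{thm:limit}. Hence $\liminf_T\Lambda(\mathcal A_T)\geq\lambda_1^*$, and (i) gives the reverse inequality.

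(iii) The laws constructed in (i) from $\mathcal C_\tau$ switch only at multiples of $\tau$. Conversely, let $\omega$ maximize $\phi(\omega)=\min_j\E\Delta_\omega(A_\tau^j)$. By Assumption \ref{as:sym}, $\phi$ is invariant under $\mathcal U$. Let $M$ be the propagator over $[k\tau,(k+1)\tau]$. With $\omega_t$ as in Theorem \ref{thm:limit}, multiplicativity of determinants gives
\[
\Delta_\omega(A_{(k+1)\tau})=\Delta_\omega(A_{k\tau})\,\Delta_{\omega_{k\tau}}(M^\dag M).
\]
The last factor has conditional mean at least $\phi(\omega_{k\tau})=\phi(\omega)$. Therefore $\bar e_{k\tau}(\omega)\geq\phi(\omega)^k$.
\end{proof}

We can now dispense with instantaneous pulses. Let $K_1,\dots,K_m$ be block-diagonal Hermitian operators that vanish on $\Hs_S$, such that the $iK_l$ generate the Lie algebra $\bigoplus_a\mathfrak{su}(\Hs_a)$. Let $J_\kappa$ consist of the modes of $J$ and their variants with Hamiltonians $H_j\pm\kappa K_l$. It is finite when $J$ is.

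\begin{corollary}\label{cor:ham}
Let Assumption \ref{as:cascade} hold.

(i) $\lambda_1^*(J_\kappa)\to\up_1(J)$ as $\kappa\to\infty$.

(ii) Let $q=1$, and let $J$ be a single mode, whose index we omit. Suppose that there are nested projectors $\Pi_k^*$ of rank $k$ with $h_1(\Pi^*_k/k)>h_1(I/d)$ for $1\leq k<d$. Then, for every sufficiently large finite $\kappa$,
\[
\lambda_1^*(J_\kappa)=\frac{\tr\Gamma}d+\frac12\sum_b\Big[\frac{\tr X_b^2}d-\Big(\frac{\tr X_b}d\Big)^2\Big].
\]
\end{corollary}

The hypothesis of (ii) holds if $\Gamma$ is not scalar and the $X_b$ are small enough: project on the leading eigenvectors of $\Gamma$.

\begin{proof}
The operators $\Gamma_j$ and $X_{j,b}$ do not involve the Hamiltonian. Theorem \ref{thm:limit} therefore gives both upper bounds, with $\omega=I/d$ in (ii).

Every $U\in\prod_aSU(\Hs_a)$ is a finite product of factors $e^{\pm itK_l}$ \cite{JS}. Given finitely many $U$, we can equalize the total times by inserting cancelling pairs; call the common value $t_0$. Each $U$ then corresponds to a switching sequence in $J_\kappa$ of duration $t_0/\kappa$, which we call a pulse. In the frame moving with the added Hamiltonians, the coefficients are bounded uniformly in $\kappa$. So the propagator of the pulse tends to $U$ in every $L^p(\Q)$, $p<\infty$.

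(i) Fix $\epsilon>0$. Conjugate the modes of $J$ by a sufficiently fine finite net of such unitaries. The resulting family has $\lo_1\geq\up_1(J)-\epsilon$. By \eqref{eq:decay}, it admits a non-chattering law on some $[0,T]$ with $\E\|A_T\|\leq e^{-(\up_1(J)-2\epsilon)T}$. Implement each conjugated interval by a pulse for $U$, the original mode, and a pulse for $U^\dag$, discarding the record during pulses. As $\kappa\to\infty$, the total duration tends to $T$ and the mean of the final $\|A\|$ converges to $\E\|A_T\|$. Apply Proposition \ref{prop:red}(b).

(ii) The claimed rate is $h=h_1(I/d)$. By \eqref{eq:identity}, $\E\Delta_\omega(A_\tau)=1-\tau h_1(\omega)+o(\tau)$ in the original mode. Fix $\tau$ so small that $\E\Delta_{\Pi^*_k/k}(A_\tau)<e^{-h\tau}$ for all $k<d$. These inequalities persist on a compact neighborhood of the flag $(\Pi^*_k)$. Finitely many unitaries suffice to move every flag into that neighborhood.

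Given $\omega$ with flag $(\Pi_k)$, apply the pulse for such a unitary and then the original mode for a time $\tau$. Put $T=\tau+t_0/\kappa$. For large $\kappa$, uniformly in $\omega$, continuity gives $\E\Delta_{\Pi_k/k}(A_T)\leq e^{-hT}$ for $k<d$. For $k=d$, equality holds by \eqref{eq:identity}. Since $\Delta_\omega=\prod_k\Delta_{\Pi_k/k}^{kw_k}$, H\"older's inequality yields $\E\Delta_\omega(A_T)\leq e^{-hT}$. Theorem \ref{thm:general}(i) concludes the proof.
\end{proof}

\subsection{On the cost of not knowing the initial state}

The rates above hold for every initial state. The simulations of \cite{GT} suggest that feedback reduces the penalty for a poor initialization. For $q=1$ with free rotations, we can compute what knowledge of the initial state is worth.

\begin{proposition}\label{prop:rank}
Let Assumptions \ref{as:cascade} and \ref{as:sym} hold with $q=1$, and let $\rho_{0,R}$ have rank $r\geq1$. Over non-chattering laws that may depend on $\rho_0$,
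\[
\sup\ \liminf_{t\to\infty}\frac{-\log\bar e_t(\rho_0)}t=\min_{\operatorname{rank}\omega\leq r}\max_jh_1(\omega,j).
\]
\end{proposition}

\begin{proof}
By symmetry, some minimizer $\omega$ is supported in the range of $\rho_{0,R}$, so $\rho_{0,R}\geq c\,\omega$ with $c>0$. Proposition \ref{prop:red}(a) and Theorem \ref{thm:limit} give the upper bound. For the lower bound, use Definition \ref{def:law} with $S_t=M_t\rho_{0,R}M_t^\dag$. Then $\omega_\theta(S_t)$ always has rank $r$, and $\bar e_t(\rho_0)=\E\tr S_t\leq\E V_\theta(S_t)$. The estimate in the proof of Theorem \ref{thm:main} applies with the minimum restricted to rank at most $r$.
\end{proof}

\emph{Example:} Let $d$ be even. Take a single pump $L=\sqrt\gamma\,\ket\varphi\bra v$, with unit vectors $\varphi\in\Hs_S$ and $v\in\Hs_R$. Take a Hermitian probe that vanishes on $\Hs_S$, such that $X$ has eigenvalues $\pm\sqrt{2a}$ with equal multiplicities and has $v$ as an eigenvector. Allow all conjugations by unitaries of $\Hs_R$. We claim that
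\[
\lambda_{\rm ol}=\gamma/d,\qquad\lambda_1^*=\min\{\gamma,\ \gamma/d+a\}.
\]

The first equality follows from Proposition \ref{prop:ol}. Pure states and $I/d$ give the upper bound in the second. For the lower bound, align $v$ with $\psi_1$ and make $X$ diagonal with alternating signs. Then
\[
h_1=\gamma p_1+a-a(p_1-p_2+\dots-p_d)^2.
\]
This is concave in $p$, so its minimum over ordered $p$ is attained at a uniform distribution on the first $k$ indices. For even $k$ the value is $\gamma/k+a$. For odd $k$ we have $d\geq k+1$, and the value is
\[
\gamma/k+a(1-k^{-2})\geq k^{-2}\gamma+(1-k^{-2})(\gamma/d+a).
\]
This proves the claim.

For fixed $\gamma,a>0$, Theorem \ref{thm:main}(iii) shows that feedback reaches worst-case mean error $\epsilon$ in time $O(\log(d/\epsilon))$. Every open-loop law needs time at least $(d/\gamma)\log(1/\epsilon)$. By Proposition \ref{prop:rank}, the optimal rate from a known pure state outside the target is $\gamma$. Ignorance of the initial state therefore costs nothing in rate exactly when $a\geq\gamma(1-1/d)$. Below this threshold, Corollary \ref{cor:ham}(ii) shows that finitely many bounded Hamiltonians give the same optimal rate as instantaneous pulses.

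\section{APPLICATION TO ENTANGLEMENT GENERATION: GRAPH STATES}\label{sec:graph}

We return to the model simulated in \cite{GT}. Let $U_G$ be the product of the controlled-$Z$ gates along the edges of a graph on $n$ qubits. The target is $U_G\ket+^{\otimes n}$, and one of the pumps $L_j=U_G(\ket+\bra-)_jU_G^\dag$ is active at a time. The commuting projectors $N_j=L_j^\dag L_j$ have a joint eigenbasis indexed by $x\in\{0,1\}^n$, in which $x=0$ is the target. Consider the probes
\[
C_\xi=2\chi\sum_i\xi_iN_i,\qquad\xi\in\{\pm1\}^n,
\]
with real $\chi$ and detection efficiency $\eta$, and put $\nu=8\eta\chi^2$. Up to an additive constant, which does not affect the dynamics, the graph Hamiltonian measured in \cite{GT} is the case $\xi=(1,\dots,1)$ and $\chi=\eta=1$, so that $\nu=8$.

\begin{proposition}
(i) With the fixed probe $\xi=(1,\dots,1)$, at any strength and efficiency,
\[
\lambda_1^*=\lambda_{\rm ol}=1/n,\qquad\lambda_0^*=1/n+\nu.
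\]
(ii) There is a set of fewer than $2n$ sign patterns such that, if the controller also switches among them, then $\lambda_{\rm ol}=1/n$ and
\[
\min\Big\{1,\ \frac1n+\nu\Big(1-\frac1n\Big)\Big\}\leq\lambda_1^*\leq\min\Big\{1,\ \frac1n+\nu\Big\}.
\]
In particular, $\lambda_1^*=1=n\lambda_{\rm ol}$ whenever $\nu\geq1$.
\end{proposition}

\begin{proof}
Take as levels the lines spanned by the strings $x\neq0$, ordered by nondecreasing weight. Assumptions \ref{as:cascade}--\ref{as:silent} hold, and $\Omega$ is the set of probability distributions $p$ on nonzero strings. With $m_j=p(x_j=1)$,
\[
h_1(p,(j,\xi))=m_j+\nu\operatorname{Var}_p(\xi\cdot x),\qquad
h_0(p,(j,\xi))=m_j+\nu\sum_xp(x)(\xi\cdot x)^2.
\]
Since $\sum_jm_j\geq1$, the number $m=\max_jm_j$ is at least $1/n$. Equality holds for the uniform distribution $p^*$ on strings of weight one. Proposition \ref{prop:ol} gives $\lambda_{\rm ol}=1/n$ in both cases.

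(i) Here $\xi\cdot x$ is the weight of $x$. It is always at least one, and it equals one under $p^*$. So $p^*$ minimizes both $\max_jh_1$ and $\max_jh_0$, and Theorem \ref{thm:main} gives the two rates.

(ii) Take the rows of a Hadamard matrix of order $2^{\lceil\log_2n\rceil}$, restricted to $n$ columns. The columns are orthogonal, so the average of $\operatorname{Var}_p(\xi\cdot x)$ over the rows is $\sum_im_i(1-m_i)\geq1-m$. Hence $\max_{j,\xi}h_1\geq m+\nu(1-m)$. Minimizing over $m\in[1/n,1]$ gives the lower bound. A point mass and $p^*$ give the upper bound.
\end{proof}

\emph{Remark:} Part (i) is compatible with the gains reported in \cite{GT}, which concern a particular initial state over a finite time. In the worst case, a single error sits at an unknown site, and the energy measurement says nothing about which site it is. Reversing the signs of some of the measured terms supplies that information. For $\nu\geq1$, one pump at a time then has the same optimal mean rate as all $n$ pumps running together.

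\end{document}
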